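# Sampling bias and second-order covariance of expectile-based tail estimators under Pareto-type tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian inference about extreme expectiles relies on approximate moments of two statistics: a sample expectile, and the tail index estimator that counts the observations above it. This article computes these moments for independent data with tail index $\gamma\in(0,1)$. Suppose first that the upper tail is exactly Pareto, and index the sample expectiles by their normalized stop-loss $k$. Up to a term that is exponentially small in the sample size $n$, the mean of the tail index estimator is then an affine function of a renewal density. The resulting bias is negative and equivalent to $-(1-\gamma)k^{1-1/\gamma}$, so it has no term of order $1/k$ when $\gamma<1/2$. For data also bounded away from zero, we obtain the bias of the log-expectile and the covariance matrix of the pair, including its second-order term when $\gamma<1/2$. The correction to the variance of the tail index estimator differs from the formal one in current use. It has a different constant for all but one $\gamma<1/3$, a larger order for $1/3\le\gamma<1/2$, and the opposite sign for $2/5\le\gamma<1/2$. Finally, we expand the mean of the standard tail index estimator under a power-type second-order condition, with a square-integrable left tail and $\log n\ll k\ll n$.

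**Keywords:** Bias, Expectiles, Extreme values, Renewal theory, Tail index, Variance correction

## 1 Introduction

Expectiles were introduced by Newey and Powell (1987). At levels above $1/2$ they are coherent and elicitable risk measures (Bellini et al., 2014; Ziegel, 2016). For heavy-tailed data, an extreme expectile is estimated by extrapolating a Least Asymmetrically Weighted Squares (LAWS) estimator computed at an intermediate level (Daouia et al., 2018, 2020). Girard et al. (2022a,b) estimate the tail index $\gamma$ needed for this from the number of observations above the LAWS estimator. They prove asymptotic normality for $\gamma<1/2$ and remove the two leading bias terms caused by the Pareto approximation.

The asymptotic variances describe these estimators poorly in samples of ordinary size (Padoan and Stupfler, 2022). Daouia, Stupfler and Usseglio-Carleve (2023), hereafter DSU, therefore correct them. One step of their construction treats the exceedance count as Gaussian and expands the tail index estimator in powers of it. This gives a formal series in $1/k$, where $k$ is the effective sample size. DSU prove that the resulting intervals are correct to first order, but not that the series describes the actual variance. The curvature that produces this series also suggests a bias of order $1/k$.

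This article asks what the mean and covariance of these estimators actually are. Under an exact Pareto tail both can be computed.

- The exceedance count and the sample expectile have an explicit joint law (Theorem 1).
- The sampling bias is given by a renewal density and is of exact order $k^{1-1/\gamma}$. All lower powers of $1/k$ cancel, and an elementary bound is both valid for every $k$ and asymptotically sharp (Theorem 2).
- The covariance matrix has five regimes, with transitions at $\gamma=1/3$ and $\gamma=1/2$. All constants are explicit (Theorem 3).

Theorem 4 carries the bias expansions, and the variance of the tail index estimator, over to the standard estimators under second-order regular variation. To our knowledge, earlier results on these estimators concern limiting distributions, and give neither their expectations nor a proved second-order variance.

Several ingredients are classical. By the representation of Rényi (1953), the largest Pareto observations divided by the next one form a Pareto sample; see also Pitman and Yor (1997). The marginal law of the count follows at once, and we claim no novelty for it. The product form in Theorem 1 is a fixed-sample analog of the Gamma-type results for Poisson stopping sets of Møller and Zuyev (1996) and Zuyev (1999). The mean of the log-expectile turns out to be a harmonic renewal function, whose asymptotics were studied by Greenwood et al. (1982) and Grübel (1986).

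Section 2 sets up the problem. Sections 3, 4 and 5 treat the joint law, the bias and the covariance under a Pareto tail. Section 6 deals with more general heavy tails. All proofs are in Appendix A.

## 2 Statistical framework and moment problem

Let $Y_1,\dots,Y_n$ be independent copies of an integrable variable $Y$, with survival function $\overline F=1-F$, quantiles $q_\tau$ and expectiles $\xi_\tau$. Write $Y_{(1)}\ge\dots\ge Y_{(n)}$ for the order statistics and $\overline Y_n$ for the sample mean. Throughout,
$$0<\gamma<1,\qquad \alpha=1/\gamma,\qquad \beta=1/\gamma-1,$$
and $\psi$ is the digamma function.

For $\tau>1/2$, the LAWS estimator $\widehat\xi_\tau$ is the zero of the decreasing function $x\mapsto(2\tau-1)\sum_i(Y_i-x)_+-n(1-\tau)(x-\overline Y_n)$. Hence, for $x>0$,
$$\widehat\xi_\tau\ge x\iff G(x):=\sum_{i=1}^n\Big(\frac{Y_i}{x}-1\Big)_+\ \ge\ \kappa_\tau(x):=\frac{n(1-\tau)}{2\tau-1}\Big(1-\frac{\overline Y_n}{x}\Big),\tag{2.1}$$
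and $G=\kappa_\tau$ at $\widehat\xi_\tau$ if this point is positive. The expectile-based tail index estimator is
$$\widehat\gamma^{\mathrm E}_\tau=\Big(1+\frac{\#\{i:Y_i>\widehat\xi_\tau\}}{n(1-\tau)}\Big)^{-1}.$$

It is convenient to index the sample expectiles by the value of $G$ rather than by $\tau$. For $k>0$, let $\widehat\xi(k)$ be the positive solution of $G(x)=k$, or $0$ if $Y_{(1)}\le0$. Set
$$N(k)=\#\{i:Y_i>\widehat\xi(k)\},\qquad \widehat\gamma(k)=\frac{k}{k+N(k)}.$$
These are familiar estimators with a different tuning parameter. If $\widehat\xi(k)=\widehat\xi_\tau>0$, then $\widehat\gamma(k)$ is exactly the bias-reduced estimator $\widehat\gamma_\tau^{\mathrm{E,BR}}$ of DSU with its second-order coefficient $\overline b$ set to zero.

For $x>0$ we have $\sum_{i\le j}(Y_{(i)}-x)\le xG(x)$, with equality when exactly $j$ observations exceed $x$. So, when $Y_{(1)}>0$,
$$\widehat\xi(k)=\max_{1\le j\le n}\frac{Y_{(1)}+\dots+Y_{(j)}}{k+j},\quad\text{with the maximum attained at }j=N(k).\tag{2.2}$$
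The population counterpart $\xi(k)$ solves $n\mathbb E(Y/x-1)_+=k$. Sections 3 to 5 use the following condition, which puts no restriction on the shape of the distribution below $y_0$.

$\mathcal P(\gamma)$ There are $y_0\ge\sigma>0$ such that $\overline F(y)=(y/\sigma)^{-1/\gamma}$ for all $y\ge y_0$.

Under this condition, $\xi(k)=\sigma(n/(\beta k))^\gamma$ whenever this value is at least $y_0$. For $k'<k$, the extrapolated estimator $\widehat\xi^\star(k')=(k/k')^{\widehat\gamma(k)}\widehat\xi(k)$ then satisfies
$$\log\frac{\widehat\xi^\star(k')}{\xi(k')}=(\widehat\gamma(k)-\gamma)\log\frac{k}{k'}+\log\frac{\widehat\xi(k)}{\xi(k)}.\tag{2.3}$$
Its bias and variance on the log-scale are thus determined by the first two moments of the pair $(\widehat\gamma(k),\log(\widehat\xi(k)/\xi(k)))$.

## 3 Joint distribution under a Pareto tail

Let $Z_1,Z_2,\dots$ be independent, with $\mathbb P(Z_i>z)=(1+z)^{-\alpha}$ for $z\ge0$. Their density is denoted by $f$ and their mean is $1/\beta$. Define
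$$S_j=Z_1+\dots+Z_j,\qquad \nu_k=\min\{j:S_j\ge k\},\qquad r(t)=\sum_{j\ge1}f^{*j}(t).$$

**Theorem 1.** *Assume $\mathcal P(\gamma)$. For all $k>0$, $1\le j\le n$ and Borel sets $B\subset(y_0,\infty)$,*
$$\mathbb P(N(k)=j,\ \widehat\xi(k)\in B)=\mathbb P(\nu_k=j)\,\mathbb P(Y_{(j)}\in B),$$
*and*
$$\mathbb P(\nu_k=j)=\gamma\,\frac{k+j}{j}\,f^{*j}(k).\tag{3.1}$$

Within the Pareto region, a sample expectile is therefore distributed as an order statistic whose rank is drawn independently of the data.

Let $T_j$ be the partial sums of standard exponential variables that are independent of each other and of the $Z_i$. Set
$$g_k=\frac{k}{k+\nu_k},\qquad W_k=\frac{T_{\nu_k}}{\beta k},\qquad e_k=-\gamma\log W_k,$$
and let $\boldsymbol\Sigma_k$ be the covariance matrix of $(g_k,e_k)$. The law of this pair depends only on $\gamma$ and $k$.

**Corollary 1.** *Assume $\mathcal P(\gamma)$ and $Y\ge y_1$ for some $y_1>0$. There is $c>0$ such that, uniformly in $1\le k\le cn$ and up to errors $\mathrm O(e^{-cn})$, the pair $(\widehat\gamma(k),\log(\widehat\xi(k)/\xi(k)))$ has mean and covariance matrix*
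$$\big(\mathbb Eg_k,\ \mathbb Ee_k+\gamma\{\psi(n+1)-\log n\}\big)\qquad\text{and}\qquad\boldsymbol\Sigma_k-\operatorname{diag}(0,\gamma^2\psi'(n+1)).$$
*The statements about $\widehat\gamma(k)$ alone hold without the lower bound on $Y$.*

The two terms involving $\psi$ are of order $1/n$.

## 4 Sampling bias

**Theorem 2.** *For all $\gamma\in(0,1)$ and $k>0$,*
$$\mathbb Eg_k=1-\gamma r(k),\qquad \mathbb Ee_k=-\gamma\int_k^\infty\frac{r(t)-\beta}{t}\,dt.$$
*Moreover,*
$$0<\gamma-\mathbb Eg_k\le\frac{(1-\gamma)k}{(1+k)^{1/\gamma}-(1+k)},\qquad 0<-\mathbb Ee_k\le-\gamma\log\big(1-(1+k)^{1-1/\gamma}\big).$$
*Both bounds are sharp as $k\to\infty$:*
$$\mathbb Eg_k-\gamma\sim-(1-\gamma)k^{1-1/\gamma},\qquad \mathbb Ee_k\sim-\gamma k^{1-1/\gamma}.$$

For $\gamma<1/2$, a second-order delta-method gives $g_k$ a curvature bias of $\gamma^2(1-\gamma)/((1-2\gamma)k)$. With $\gamma=0.2$ and $k=10$, this equals $5.3\times10^{-3}$. Theorem 2 shows that the true bias has the opposite sign and is below $5\times10^{-5}$ in absolute value. The upward bias of the count cancels the curvature term, and the cancellation continues at every power of $1/k$ below $1/\gamma-1$.

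The two formulas are linked by a pathwise identity. By (2.2), $\widehat\gamma(k)=-d\log\widehat\xi(k)/d\log k$ for almost every $k$. The extrapolation in (2.3) thus follows the tangent to the sample expectile curve on the log-log scale.

## 5 Finite-sample covariance

For $\gamma<1/2$, the asymptotic covariance matrix in Equation (B7) of DSU is
$$\mathbf V=\frac{\gamma^3}{1-2\gamma}\begin{pmatrix}1-\gamma&1\\1&2\end{pmatrix}.$$
For $\gamma\in(1/3,1)\setminus\{1/2\}$, let $d=\psi(1)-\psi(2-1/\gamma)$, and define the symmetric matrix $\mathbf K$ by
$$K_{11}=\gamma(1-\gamma)\sum_{m\ge2}\frac{m(m-1)(1-\gamma)^m}{(m-1/\gamma)(m+1-1/\gamma)},\qquad K_{12}=\gamma(1-\gamma)d,\qquad K_{22}=2\gamma^2d.$$

**Theorem 3.** *As $k\to\infty$, the following expansions hold, each with a remainder of smaller order than its last term.*

*(i) If $\gamma<1/3$,*
$$\boldsymbol\Sigma_k=\frac{\mathbf V}{k}+\frac{\gamma^4(1-\gamma)}{(1-2\gamma)^2(1-3\gamma)}\begin{pmatrix}2-5\gamma+5\gamma^2&1\\1&1\end{pmatrix}\frac1{k^2}+\cdots$$

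*(ii) If $\gamma=1/3$,*
$$\boldsymbol\Sigma_k=\frac{\mathbf V}{k}+\frac2{81}\begin{pmatrix}8&9\\9&9\end{pmatrix}\frac{\log k}{k^2}+\cdots$$

*(iii) If $1/3<\gamma<1/2$, then $\boldsymbol\Sigma_k=\mathbf V/k+\mathbf Kk^{1-1/\gamma}+\mathrm o(k^{1-1/\gamma})$.*

*(iv) If $\gamma=1/2$,*
$$\boldsymbol\Sigma_k=\frac18\begin{pmatrix}1&2\\2&4\end{pmatrix}\frac{\log k}{k}+\cdots$$

*(v) If $1/2<\gamma<1$, then $\boldsymbol\Sigma_k=\mathbf Kk^{1-1/\gamma}+\mathrm o(k^{1-1/\gamma})$.*

Consider the variance of the tail index estimator, which dominates (2.3) when $k/k'$ is large. With its coefficients replaced by their limits, the formal series in Section 3 of DSU reads
$$\frac{V_{11}}{k}+\frac{8\gamma^4(1-\gamma)^2}{(1-2\gamma)^2}\,\frac1{k^2}+\cdots$$
Theorem 3 departs from it in three ways.

- For $\gamma<1/3$, the ratio of the true second term to the formal one is $(2-5\gamma+5\gamma^2)/(8(1-\gamma)(1-3\gamma))$. It tends to $1/4$ as $\gamma\downarrow0$ and to infinity as $\gamma\uparrow1/3$. It equals $1$ only at $\gamma=(27-\sqrt{273})/38\approx0.276$.
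- For $1/3\le\gamma<1/2$, the true correction is of larger order than $k^{-2}$ whenever its constant is nonzero. No series in integer powers of $1/k$ then represents it.
- For $2/5\le\gamma<1/2$, the true correction is negative. Indeed, after factoring out $\gamma(1-\gamma)^3$ from $K_{11}$, the term $m=2$ is at most $-8$. The remaining sum decreases in $\gamma$ and is below $7.1$ at $\gamma=2/5$.

None of this affects the first-order coverage theorems of DSU.

## 6 Standard estimators under second-order regular variation

We return to deterministic levels and to the working assumption of DSU. This is the second-order condition $\mathcal C_2(\gamma,\rho,A)$ with $A(t)=b\gamma t^\rho$, $b\ne0$ and $\rho<0$. In terms of $U(t)=q_{1-1/t}$, it states that for some $\sigma>0$,
$$U(t)=\sigma t^\gamma\big(1+A(t)/\rho+\mathrm o(t^\rho)\big)\quad\text{as }t\to\infty\tag{6.1}$$
(de Haan and Ferreira, 2006, Section 2.3).

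**Theorem 4.** *Assume (6.1) with $0<\gamma<1$, and $\mathbb E|\min(Y,0)|^2<\infty$. Let $k=n(1-\tau_n)$ satisfy $k/\log n\to\infty$ and $k/n\to0$, and set $\eta_n=(k/n)^{\min(\gamma,-\rho)}$.*

*(i) One has*
$$\mathbb E\widehat\gamma^{\mathrm E}_{\tau_n}-\gamma=-(1-\gamma)k^{1-1/\gamma}+\frac{\gamma\beta^{1-\rho}}{1-\gamma-\rho}A(n/k)+\gamma^2\beta^{1+\gamma}\frac{\mathbb E(Y)}{q_{\tau_n}}+\mathrm o(k^{1-1/\gamma}+\eta_n).$$

*(ii) One has $\operatorname{Var}(\widehat\gamma^{\mathrm E}_{\tau_n})=\Sigma_{k,11}+\mathrm O(\eta_n)+\mathrm o(k^{1-1/\gamma})$.*

*(iii) If also $Y\ge y_1>0$, then $\mathbb E\log(\widehat\xi_{\tau_n}/\xi_{\tau_n})=-\gamma k^{1-1/\gamma}+\mathrm o(k^{1-1/\gamma}+\eta_n)$.*

The second and third terms in (i) are those that Girard et al. (2022b) identified in the Gaussian limit for $\gamma<1/2$. The theorem shows that they are terms of the expectation for every $\gamma<1$, and that sampling adds only the first term. In particular, if $\gamma<1/2$ and $k\eta_n\to0$, the bias is $\mathrm o(1/k)$. By (ii), the variance expansions of Theorem 3 hold for $\widehat\gamma^{\mathrm E}_{\tau_n}$ whenever $k^2\eta_n\to0$.

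These results concern moments. They do not account for the estimation of $b$ and $\rho$, and they make no claim about the coverage of intervals built on estimated variances.

## Appendix A Theoretical results and proofs

### A.1 Auxiliary results

**Lemma 1.** *Identity (3.1) holds. Moreover, for any sequence $\phi$ of polynomial growth,*
$$\frac{d}{dt}\mathbb E\phi(\nu_t)=\sum_{j\ge1}\{\phi(j+1)-\phi(j)\}f^{*j}(t).\tag{A1}$$

*Proof.* Condition on $Z_1,\dots,Z_{j-1}$ and use $\mathbb P(Z_j>z)=\gamma(1+z)f(z)$. This gives
$$\mathbb P(\nu_k=j)=\gamma\int(1+z_j)f(z_1)\cdots f(z_j)\,dz_1\cdots dz_{j-1},$$
where the integral is over the simplex $z_i>0$, $z_1+\dots+z_j=k$. By symmetry, $z_j$ can be replaced by $k/j$, which proves (3.1).

For (A1), sum by parts using $\mathbb P(\nu_t>j)=\mathbb P(S_j<t)$. Termwise differentiation is allowed because $f^{*j}(t)\le\alpha^jt^{j-1}/(j-1)!$. □

**Lemma 2.** *The function $\delta=r-\beta$ is positive and nonincreasing, and $r\le\alpha$. Moreover,*
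$$\delta(t)\le\frac{\beta t}{(1+t)^\alpha-(1+t)}\ \text{ for }t>0,\qquad \delta(t)\sim\beta t^{-\beta}\ \text{ as }t\to\infty.$$

*Proof.* A distribution with decreasing failure rate has a concave renewal function (Brown, 1980). Hence $r$ is nonincreasing, with $r(0)=\alpha$, and the elementary renewal theorem shows that its limit is $\beta$.

Conditioning on the last renewal before $t$ gives $(1+t)^{-\alpha}+\int_0^tr(s)(1+t-s)^{-\alpha}ds=1$. Equivalently,
$$\int_0^t\delta(s)(1+t-s)^{-\alpha}\,ds=t(1+t)^{-\alpha}.$$
The left-hand side is at least $\delta(t)\{1-(1+t)^{-\beta}\}/\beta$, which proves the upper bound.

For $\epsilon\in(0,1)$, splitting the integral at $(1-\epsilon)t$ shows that it is at most
$$\frac{\delta((1-\epsilon)t)}{\beta}+(\epsilon t)^{-\alpha}\int_0^t\delta(s)\,ds=\frac{\delta((1-\epsilon)t)}{\beta}+\mathrm o(t^{-\beta}).$$
Hence $\liminf t^\beta\delta(t)\ge\beta(1-\epsilon)^\beta$. Letting $\epsilon\downarrow0$ gives the equivalent, and positivity follows by monotonicity. □

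The next lemma treats all five regimes together, with the following notation. Any term multiplied by $\lambda_3=0$ is read as zero.

| Range | $\varepsilon_k$ | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ |
|---|---|---|---|---|
| $\beta>2$ | $k^{-2}$ | $\frac1{(\beta-1)k}$ | $-\frac{\beta}{2(\beta-1)^2(\beta-2)k^2}$ | $0$ |
| $\beta=2$ | $k^{-2}\log k$ | $k^{-1}$ | $-k^{-2}\log k$ | $0$ |
| $1<\beta<2$ | $k^{-\beta}$ | $\frac1{(\beta-1)k}$ | $0$ | $k^{-\beta}$ |
| $\beta=1$ | $k^{-1}\log k$ | $k^{-1}\log k$ | $0$ | $0$ |
| $\beta<1$ | $k^{-\beta}$ | $0$ | $0$ | $k^{-\beta}$ |

**Lemma 3.** *Let $Q(s)=\lambda_3\Gamma(1-\beta)\Gamma(1+s)/\Gamma(1+s-\beta)$. As $k\to\infty$, uniformly on compact subsets of $\{\operatorname{Re}s>-1\}$,*
$$\mathbb EW_k^s=1+s^2\lambda_1+s^2(s-1)\big(\lambda_2+s\lambda_1^2/2\big)+sQ(s)+\mathrm o(\varepsilon_k),\tag{A2}$$
$$\mathbb E[(g_k-\gamma)W_k^s]=-\gamma\big\{s\lambda_1+2s(s-1)\big(\lambda_2+s\lambda_1^2/2\big)+\beta Q(s)\big\}+\mathrm o(\varepsilon_k).\tag{A3}$$

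*Proof.* Let $\varphi(\theta)=\mathbb Ee^{-\theta Z_1}$ and $\chi(\theta)=\beta(1-\varphi(\theta))/\theta$. In terms of the incomplete Gamma function,
$$\chi(\theta)=\frac1{\Gamma(\beta)}\int_0^\infty\frac{t^\beta e^{-t}}{t+\theta}\,dt=1-e^\theta\theta^\beta\,\Gamma(1-\beta,\theta).$$
The integral extends $\chi$ analytically to $\mathbb C\setminus(-\infty,0]$. It is positive on $(0,\infty)$, and elsewhere $\operatorname{Im}\chi$ and $\operatorname{Im}\theta$ have opposite signs. The principal value $\ell=-\log\chi$ is therefore analytic on this domain.

In the sector $|\arg\theta|\le3\pi/4$ we have $\theta\chi(\theta)\to\beta$ at infinity. At zero,
$$\ell(\theta)=\begin{cases}\frac{\theta}{\beta-1}-\frac{\beta\theta^2}{2(\beta-1)^2(\beta-2)}+\mathrm o(|\theta|^2),&\beta>2,\\ \theta+\theta^2\log\theta+\mathrm O(|\theta|^2),&\beta=2,\\ \frac\theta{\beta-1}+\Gamma(1-\beta)\theta^\beta+\mathrm o(|\theta|^\beta),&1<\beta<2,\\ -\theta\log\theta+\mathrm O(|\theta|),&\beta=1,\\ \Gamma(1-\beta)\theta^\beta+\mathrm o(|\theta|^\beta),&\beta<1.\end{cases}$$
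The first line comes from expanding $1/(t+\theta)$ under the integral. The others come from the series of the incomplete Gamma function.

Let $\mathcal H$ be the upward contour formed by the arc $\{|z|=1,\ |\arg z|\le3\pi/4\}$ and the two rays that leave its endpoints radially. On $\mathcal H$,
$$e^{s\ell(z/k)}=1+s\lambda_1z+s\big(\lambda_2+s\lambda_1^2/2\big)z^2+s\lambda_3\Gamma(1-\beta)z^\beta+\varepsilon_kR_k(s,z).\tag{A4}$$
Here $R_k\to0$ for each $z$, and $|R_k|\le C|z|^C$, both uniformly for $s$ in compact sets. For $|z|\le k$, this bound follows from the expansions above. For $|z|>k$, it follows from $|\ell(z/k)|\le C+\log|z|$ and $1/\varepsilon_k\le k^2\le|z|^2$.

Set $M_s(k)=\mathbb ET_{\nu_k}^s=\mathbb E[\Gamma(\nu_k+s)/\Gamma(\nu_k)]$. The Laplace transform of $k\mapsto\mathbb P(\nu_k=j)$ is $\varphi^{j-1}(1-\varphi)/\theta$. The binomial series then gives
$$\int_0^\infty e^{-\theta k}M_s(k)\,dk=\frac{\Gamma(1+s)}{\theta(1-\varphi(\theta))^s}=\Gamma(1+s)\beta^s\theta^{-1-s}e^{s\ell(\theta)}.$$
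This is $\mathrm O(1/|\theta|)$ at infinity in the sector, so the inversion contour can be moved to $\mathcal H/k$. We obtain
$$\mathbb EW_k^s=\frac{\Gamma(1+s)}{2\pi i}\int_{\mathcal H}e^zz^{-1-s}e^{s\ell(z/k)}\,dz.\tag{A5}$$
By Hankel's formula, a term $z^p$ in (A4) contributes $\Gamma(1+s)/\Gamma(1+s-p)$. Dominated convergence handles the remainder, and (A2) follows.

Next, (A1) and (3.1) yield
$$\gamma kM_s'(k)=\gamma ks\sum_{j\ge1}\frac{\Gamma(j+s)}{j!}f^{*j}(k)=s\,\mathbb E[g_kT_{\nu_k}^s].$$
Differentiating the inversion integral shows that $s\,\mathbb E[(g_k-\gamma)W_k^s]$ equals (A5) with the extra factor $\gamma(z-s)$ in the integrand. A term $z^p$ now contributes $-\gamma p\,\Gamma(1+s)/\Gamma(1+s-p)$. This proves (A3) away from $s=0$, and the maximum principle extends it to a neighborhood of $0$. □

Taking Taylor coefficients at $s=0$ by Cauchy's formula gives, up to $\mathrm o(\varepsilon_k)$,
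$$\begin{aligned}&\mathbb E\log W_k=\lambda_3,&&\mathbb E\log^2W_k=2(\lambda_1-\lambda_2+d\lambda_3),\\&\mathbb E(g_k-\gamma)=-\gamma\beta\lambda_3,&&\mathbb E[(g_k-\gamma)\log W_k]=-\gamma(\lambda_1-2\lambda_2+\beta d\lambda_3).\end{aligned}\tag{A6}$$

### A.2 Proofs of the main results

*Proof of Theorem 1.* The event $\{N(k)=j,\ \widehat\xi(k)\in B\}$ is a disjoint union over the index sets $I$ of size $j$. For a given $I$, it requires that $x=\sum_{i\in I}Y_i/(k+j)$ lie in $B$, and that $Y_i>x$ hold exactly for $i\in I$.

Take $I=\{1,\dots,j\}$ and substitute $y_i=x(1+z_i)$, so that $z_1+\dots+z_j=k$. The map $(x,z_1,\dots,z_{j-1})\mapsto(y_1,\dots,y_j)$ has Jacobian $(k+j)x^{j-1}$. The density of $Y$ at $x(1+z)$ is $\overline F(x)f(z)/x$. Hence
$$\mathbb P(N(k)=j,\ \widehat\xi(k)\in B)=(k+j)f^{*j}(k)\int_B\binom nj\overline F(x)^jF(x)^{n-j}\,\frac{dx}{x}.$$
On $(y_0,\infty)$, the density of $Y_{(j)}$ is $j/\gamma$ times this integrand. Lemma 1 completes the proof. □

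*Proof of Corollary 1.* For $k\le cn$ with $c$ small,
$$\mathbb P(\widehat\xi(k)\le y_0)=\mathbb P(G(y_0)\le k)\le e^k\big(\mathbb Ee^{-(Y/y_0-1)_+}\big)^n$$
is exponentially small in $n$. By Theorem 1, the law of $(N(k),\overline F(\widehat\xi(k)))$ restricted to $\{\widehat\xi(k)>y_0\}$ equals that of $(\nu_k,T_{\nu_k}/T_{n+1})$ restricted to $\mathcal E=\{T_{\nu_k}/T_{n+1}<\overline F(y_0)\}$. In particular $\mathcal E^c$, which contains $\{\nu_k>n\}$, has exponentially small probability. This proves the statements about $\widehat\gamma(k)$.

On $\{\widehat\xi(k)>y_0\}$ we have $\log(\widehat\xi(k)/\xi(k))=-\gamma\log(n\overline F(\widehat\xi(k))/(\beta k))$. On the complement this log-ratio is $\mathrm O(\log n)$, because (2.2) gives $\widehat\xi(k)\ge ny_1/(n+k)$. Its counterpart built from $T_{\nu_k}/T_{n+1}$ is $\mathrm O(\log n)$ on $\mathcal E^c\cap\{\nu_k\le n\}$. Also, $e_k$ has a bounded fourth moment by (A2). All the exceptional events therefore contribute exponentially little.

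Finally, for $j\le n$, the variable $\log(T_j/T_{n+1})$ has mean $\psi(j)-\psi(n+1)$ and variance $\psi'(j)-\psi'(n+1)$. The variable $\log T_j$ has mean $\psi(j)$ and variance $\psi'(j)$. Conditioning on $\nu_k$ and decreasing $c$ gives the result. □

*Proof of Theorem 2.* By (3.1),
$$\mathbb E(1-g_k)=\sum_{j\ge1}\frac{j}{k+j}\,\mathbb P(\nu_k=j)=\gamma r(k).$$
Since $\gamma\beta=1-\gamma$, this says that $\mathbb Eg_k=\gamma-\gamma\delta(k)$.

Next, $\mathbb E\log T_{\nu_k}=\mathbb E\psi(\nu_k)$. By (A1) and (3.1),
$$\frac d{dk}\mathbb E\psi(\nu_k)=\sum_{j\ge1}\frac{f^{*j}(k)}j=\frac{\mathbb Eg_k}{\gamma k}=\frac{1-\delta(k)}k.$$
Thus $d\,\mathbb Ee_k/dk=\gamma\delta(k)/k$. Since $\mathbb Ee_k\to0$ by (A6), the second formula follows. The bounds and equivalents come from Lemma 2 and
$$\int_k^\infty\frac{\beta\,dt}{(1+t)^\alpha-(1+t)}=-\log\big(1-(1+k)^{-\beta}\big).\qquad\square$$

*Proof of Theorem 3.* By (A6), products of $\mathbb Eg_k-\gamma$ and $\mathbb Ee_k$ are $\mathrm o(\varepsilon_k)$. Hence, up to $\mathrm o(\varepsilon_k)$,
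$$\Sigma_{k,12}=\gamma^2(\lambda_1-2\lambda_2+\beta d\lambda_3),\qquad\Sigma_{k,22}=2\gamma^2(\lambda_1-\lambda_2+d\lambda_3).$$
These are the stated entries in each regime. It remains to expand $\mathbb E(g_k-\gamma)^2$.

Set $h=1/(\beta k)$, $X=h\nu_k$ and $D=1-X$. For integer $m$, we have $\mathbb EW_k^m=\mathbb E[X(X+h)\cdots(X+(m-1)h)]$. Inverting this relation with Stirling numbers gives
$$\mathbb EX^m=\mathbb EW_k^m-\binom m2h\,\mathbb EW_k^{m-1}+\Big\{\binom m3+3\binom m4\Big\}h^2+\mathrm o(\varepsilon_k).$$
Insert (A2) and take finite differences in $m$. The terms not involving $Q$ are polynomials in $m$ of degree at most $4$. We find, up to $\mathrm o(\varepsilon_k)$,
$$\begin{aligned}\mathbb ED^2&=2\lambda_1-h+4\lambda_2+4\lambda_1^2-h\lambda_1+a_2\lambda_3,\\ \mathbb ED^3&=-6\lambda_2-15\lambda_1^2+9h\lambda_1-h^2+a_3\lambda_3,\\ \mathbb ED^4&=3(2\lambda_1-h)^2+a_4\lambda_3,\\ \mathbb ED^m&=a_m\lambda_3\qquad(m\ge5),\end{aligned}$$
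where
$$a_m=\sum_{i=0}^m(-1)^i\binom mi\frac{i\,i!\,\Gamma(1-\beta)}{\Gamma(1+i-\beta)}=\frac{\beta m}{(m-\beta-1)(m-\beta)}.$$
To check the last identity, note that both sides are rational in $\beta$. For $\beta<0$, both equal $\beta m\int_0^1x(1-x)^{m-\beta-2}dx$.

Let $u=1-\gamma$. Then $g_k-\gamma=\gamma uD/(1-uD)$, and $1-uD\ge\gamma$ because $D<1$. For even $M$, the exact remainder of the power series gives
$$\Big|(g_k-\gamma)^2-\gamma^2\sum_{m=2}^{M-1}(m-1)u^mD^m\Big|\le Mu^MD^M.$$
Take expectations, divide by $\varepsilon_k$, and let $k\to\infty$ and then $M\to\infty$. Since $Mu^Ma_M\to0$, we obtain
$$\begin{aligned}\Sigma_{k,11}=\gamma^2u^2\big\{&2\lambda_1-h+4\lambda_2+4\lambda_1^2-h\lambda_1-2u(6\lambda_2+15\lambda_1^2-9h\lambda_1+h^2)\\&+9u^2(2\lambda_1-h)^2\big\}+\gamma^2\lambda_3\sum_{m\ge2}(m-1)u^ma_m+\mathrm o(\varepsilon_k).\end{aligned}$$
The series term equals $K_{11}\lambda_3$. For $\beta>1$, we have $\gamma^2u^2(2\lambda_1-h)=V_{11}/k$. Cases (ii) to (v) now follow from the table.

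In case (i), the coefficient of $k^{-2}$ is
$$\frac{\gamma^4(1-\gamma)^2}{(1-2\gamma)^2}\Big\{1-6\gamma-\frac{(1-2\gamma)(3-4\gamma)}{1-\gamma}+\frac{(1-\gamma)(4-6\gamma)}{1-3\gamma}\Big\}.$$
The braces reduce to $(2-5\gamma+5\gamma^2)/((1-\gamma)(1-3\gamma))$. □

*Proof of Theorem 4.* We use the following consequence of the Fuk–Nagaev inequalities (Nagaev, 1979). The mean of $j$ independent copies of a nonnegative variable with tail $\mathrm O(y^{-\alpha})$, $\alpha>1$, deviates from its expectation by more than a fixed amount with probability $\mathrm O(j^{-\beta})$. Chebyshev's inequality handles the negative part of $Y$. Hence, for fixed $\omega>0$,
$$\mathbb P(|\overline Y_n-\mathbb E(Y)|>\omega)=\mathrm O(n^{-\beta}+n^{-1}).$$
We also have $(n^{-\beta}+n^{-1})\log n=\mathrm o(k^{-\beta}+\eta_n)$, as is seen by treating separately the cases $k/n\le(\log n)^{-2/\beta}$ and $k/n>(\log n)^{-2/\beta}$.

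Write $Y_i=U(1/V_i)$ and $P_i=\sigma V_i^{-\gamma}$, where the $V_i$ are independent and uniform, with order statistics $V_{(1)}<\dots<V_{(n)}$. A superscript $P$ refers to the Pareto sample. By Theorem 1, $N^P(t)$ has the law of $\min(\nu_t,n)$. Let $N$ be the number of $Y_i$ above $\widehat\xi_{\tau_n}$, and put
$$G_j^P=\sum_{i\le j}\Big(\frac{P_{(i)}}{P_{(j+1)}}-1\Big),\qquad R_j=\sum_{i\le j}\Big(\frac{Y_{(i)}}{Y_{(j+1)}}-\frac{P_{(i)}}{P_{(j+1)}}\Big)+k-\kappa_{\tau_n}(Y_{(j+1)}).$$
By (2.1), whenever $Y_{(j+1)}>0$,
$$N\le j\iff G_j^P+R_j\ge k,\qquad\qquad N^P(t)\le j\iff G_j^P\ge t.\tag{A7}$$

*Step 1: a coarse comparison.* Let $J=\lceil c_0k\rceil$, where $c_0$ satisfies $\varphi(1)^{c_0}\le e^{-3}$, and let $\zeta_n=(\log n/k)^{1/3}$. Let $\Omega_0$ be the event on which
$$N^P(2k)\le J,\qquad\max_{j\le J+1}|nV_{(j)}-j|\le\zeta_nk,\qquad|\overline Y_n-\mathbb E(Y)|\le1.$$
We have $\mathbb P(S_J<2k)\le e^{2k}\varphi(1)^J\le e^{-k}$. Together with Bernstein's inequality for the second condition, this gives $\mathbb P(\Omega_0^c)=\mathrm O(n^{-\beta}+n^{-1})$.

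On $\Omega_0$, (6.1) gives $|R_j|\le C\eta_n(G_j^P+k)$ for $j\le J$. By (A7), with $k_\pm=k(1\pm C'\eta_n)$ and $C'$ large,
$$N^P(k_-)\le N\le N^P(k_+)\le J.\tag{A8}$$
Let $\Delta=N^P(k_+)-N^P(k_-)$. Since $r\le\alpha$, we have $\mathbb E\Delta\le\alpha(k_+-k_-)$. Therefore
$$\mathbb E|\widehat\gamma^{\mathrm E}_{\tau_n}-\widehat\gamma^P(k)|=\mathrm O(\eta_n+n^{-\beta}).$$
Both variables lie in $[0,1]$, so (ii) follows from Corollary 1.

By (2.2), $\widehat\xi^P(k_-)/\widehat\xi^P(k_+)\le k_+/k_-$. The $V_{(j)}$ with $N^P(k_-)<j\le N^P(k_+)$ thus agree up to a factor $1+\mathrm O(\eta_n)$. The second condition defining $\Omega_0$ then gives $\Delta\le\pi_nk$ on $\Omega_0$, for a deterministic sequence $\pi_n\to0$.

*Step 2: a fine comparison.* Let $\Omega_1$ be the part of $\Omega_0$ on which $|N^P(k_\pm)/(\beta k)-1|\le\omega$ and $|\overline Y_n-\mathbb E(Y)|\le\omega$. For fixed $\omega$, we have $\mathbb P(\Omega_0\setminus\Omega_1)=\mathrm O(k^{-\beta}+n^{-1})$. We may therefore let $\omega=\omega_n\to0$ so slowly that
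$$\mathbb P(\Omega_1)\to1\qquad\text{and}\qquad\pi_n\mathbb P(\Omega_0\setminus\Omega_1)=\mathrm o(k^{-\beta}+n^{-1}).$$

The next estimates are uniform on $\Omega_1$ and in $N^P(k_-)\le j\le N^P(k_+)$. We have $j\sim\beta k$, $V_{(j+1)}\sim\beta k/n$ and $Y_{(j+1)}\sim\beta^{-\gamma}q_{\tau_n}$. We also have $G_j^P\sim k$, because $G_j^P\ge k_-$, $G_{j-1}^P<k_+$ and $P_{(j)}/P_{(j+1)}\to1$. With $w_i=V_{(i)}/V_{(j+1)}$, it follows that
$$\sum_{i\le j}w_i^{-\gamma}=G_j^P+j\sim\frac{\beta k}{1-\gamma},\qquad\sum_{i\le j}w_i^{-\gamma-\rho}\sim\frac{\beta k}{1-\gamma-\rho}.\tag{A9}$$
For the second relation, the terms with $i\ge\epsilon k$ form a Riemann sum. The others total at most $\mathrm O(\epsilon^{-\rho})\sum_iw_i^{-\gamma}$.

By (6.1), for $i\le j+1$,
$$Y_{(i)}=P_{(i)}\big(1+A_nw_i^{-\rho}+\mathrm o(\eta_n)\big),\qquad A_n=\beta^{-\rho}A(n/k)/\rho.$$
Combining this with (A9) yields $R_j=k\vartheta_n+\mathrm o(k\eta_n)$, where
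$$\vartheta_n=\frac{\beta^{1-\rho}A(n/k)}{(1-\gamma)(1-\gamma-\rho)}+\beta^\gamma\frac{\mathbb E(Y)}{q_{\tau_n}}.$$
By (A7) and (A8), there are deterministic $t_\pm=k(1-\vartheta_n)+\mathrm o(k\eta_n)$ such that $N^P(t_-)\le N\le N^P(t_+)$ on $\Omega_1$. Having chosen $C'$ large enough, we have $t_\pm\in[k_-,k_+]$.

*Step 3: proof of (i).* Let $m(t)=\mathbb E[k/(k+\nu_t)]$. On $\Omega_0\setminus\Omega_1$, the count $N$ differs from $N^P(t_\pm)$ by at most $\pi_nk$. Hence
$$m(t_+)-\mathrm o(k^{-\beta}+\eta_n)\le\mathbb E\widehat\gamma^{\mathrm E}_{\tau_n}\le m(t_-)+\mathrm o(k^{-\beta}+\eta_n).$$
By Lemma 1, the law of large numbers and bounded convergence, uniformly in $t\in[k_-,k_+]$,
$$km'(t)=-\frac1\gamma\,\mathbb E\Big[\frac{k^2\nu_t}{(k+\nu_t)(k+\nu_t+1)(t+\nu_t)}\Big]\to-\gamma(1-\gamma).$$
So $m(t_\pm)=\mathbb Eg_k+\gamma(1-\gamma)\vartheta_n+\mathrm o(\eta_n)$, and Theorem 2 gives (i).

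*Step 4: proof of (iii).* On $\Omega_0$ we have $\widehat\xi_{\tau_n}=\widehat\xi(\widehat\kappa)$, with $\widehat\kappa=\kappa_{\tau_n}(\widehat\xi_{\tau_n})=k(1+\mathrm O(\eta_n))$. By (2.2), the ratio $\widehat\xi_{\tau_n}/\widehat\xi^P(k)$ lies between the values at $j=N^P(k)$ and at $j=N$ of
$$\frac{\sum_{i\le j}Y_{(i)}}{\sum_{i\le j}P_{(i)}}\cdot\frac{k+j}{\widehat\kappa+j}.$$
The ratio is thus $1+\mathrm O(\eta_n)$ on $\Omega_0$. On $\Omega_1$, by (A9), it equals
$$1+\frac{1-\gamma}{1-\gamma-\rho}A_n+\gamma\beta^\gamma\frac{\mathbb E(Y)}{q_{\tau_n}}+\mathrm o(\eta_n).\tag{A10}$$
Proposition 1 of Daouia et al. (2020) gives
$$\frac{\xi_{\tau_n}}{q_{\tau_n}}=\beta^{-\gamma}\Big\{1+\gamma\beta^\gamma\frac{\mathbb E(Y)}{q_{\tau_n}}+\Big(\frac{\beta^{-\rho}}{1-\gamma-\rho}+\frac{\beta^{-\rho}-1}{\rho}\Big)A(n/k)+\mathrm o(\eta_n)\Big\}.$$
Together with (6.1), this shows that $\xi_{\tau_n}/\xi^P(k)$ also has the expansion (A10).

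It remains to control $\Omega_0^c$. We always have $Y_{(1)}/n\le\widehat\xi_{\tau_n}\le Y_{(1)}$ and $P_{(1)}/(k+1)\le\widehat\xi^P(k)\le P_{(1)}$. Since $Y\ge y_1$, the ratio $Y_{(1)}/P_{(1)}$ is bounded away from zero and infinity. Hence $|\log(\widehat\xi_{\tau_n}/\widehat\xi^P(k))|\le C+\log n$ everywhere. Altogether,
$$\mathbb E\log\frac{\widehat\xi_{\tau_n}}{\xi_{\tau_n}}=\mathbb E\log\frac{\widehat\xi^P(k)}{\xi^P(k)}+\mathrm o(k^{-\beta}+\eta_n).$$
Corollary 1 and Theorem 2 complete the proof. □
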